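# Survey propagation as the time statistics of a macroscopically stable, AT-unstable CDMA detector

Claude

*Autonomous unpublished manuscript*

In a code division multiple access (CDMA) uplink, $K$ users send one bit each over a common channel. Every bit multiplies a spreading code of $N$ chips, and the base station sees only the noisy sum. Multiuser detection is the recovery of all the bits from this sum, given the codes. Belief propagation (BP) performs this task approximately at a cost of $O(NK)$ per update [1]. If the receiver underestimates the noise sufficiently, however, BP stops converging. This happens at the de Almeida–Thouless (AT) instability. Kabashima [2] therefore proposed a detector based on survey propagation (SP) [3], in which each message is replaced by a distribution of messages, called a *survey*.

This leaves open what the unstable BP detector actually does, and how it is related to SP. For a sparse code, Hatchett and Kabashima [4] suggested that time averages of a sufficiently chaotic BP may agree with SP at Parisi parameter $x=0$. The rigorous theory of dense detectors is *state evolution* [5, 6], which also covers SP [7] and, for short runs, non-Gaussian codes [8, 9]. Its errors can grow geometrically, so the general theory stops at $o(\log K)$ updates even for Gaussian codes [10, 11]. Polynomially many updates have been reached for Gaussian matrices under contraction conditions [12, 13], which fail beyond the AT line, and for a linear iteration with non-Gaussian matrices [14].

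Here we prove a strong form of the suggested agreement for CDMA with binary codes. We assume that state evolution converges to a linearly stable fixed point at which the AT condition strictly fails. For polynomially many updates, the BP fields then behave, after a short transient, as *independent samples from the surveys* that SP with $x=0$ computes on the same instance. The detector runs in exact arithmetic, with no damping or added noise. The main technical step is a likelihood-ratio bound between binary and Gaussian codes that holds at exponentially fine precision, and so survives the instability.

We consider the synchronous system of [2],
$$y=Hb^0+\sigma_0n,\qquad H=S/\sqrt N .$$
The $N\times K$ matrix $S$ has independent uniform $\pm1$ entries, $n$ is an independent standard Gaussian vector, and $b^0\in\{\pm1\}^K$ is arbitrary. The numbers $\sigma_0>0$ and $\beta=K/N$ are fixed as $K\to\infty$. Functions and products of vectors are taken coordinatewise. We write $\langle x\rangle$ for the average of the coordinates, $\langle x,x'\rangle=\langle xx'\rangle$ and $\|x\|=\langle x^2\rangle^{1/2}$. The unnormalized Euclidean or Frobenius norm is $|\cdot|$, and $Z$ is a standard Gaussian variable.

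A *detector* consists of a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior and two maps, $f:\mathbb R\times\Theta\to[-1,1]$ and $\varphi:\mathbb R\times\Theta\to\Theta$, with bounded derivatives of every order. In the first variable, $f$ is odd, $f'>0$, and $\varphi$ is even. Starting from $r^1=y$, $u^1=H^{\mathsf T}y$ and a fixed $\theta^1$, the detector iterates
$$
\begin{aligned}
m^t&=f(u^t;\theta^t),& r^{t+1}&=y-Hm^t+\beta\langle f'(u^t;\theta^t)\rangle r^t,\\
\theta^{t+1}&=\langle\varphi(u^t;\theta^t)\rangle,& u^{t+1}&=H^{\mathsf T}r^{t+1}+m^t,
\end{aligned}\tag{1}
$$
and outputs $\operatorname{sgn}(m^t)$. BP with assumed noise level $\sigma>0$ is the case
$$\theta=Q\in[0,1],\qquad f=\tanh\frac{u}{\sigma^2+\beta(1-Q)},\qquad\varphi=f^2 .$$
For SP with $x\in[0,1]$, take $\theta=(Q_0,Q_1)$ with $0\le Q_0\le Q_1\le1$, and put
$$\Xi=\beta\big(1-Q_1+x(Q_1-Q_0)\big),\qquad h=\frac{u}{\sigma^2+\Xi}+Z\sqrt{\frac{\beta(Q_1-Q_0)}{(\sigma^2+\beta(1-Q_1))(\sigma^2+\Xi)}} .$$
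Then $f=[\tanh h]$ and $\varphi=(f^2,[\tanh^2h])$, where $[\cdot]$ is the average over $Z$ reweighted by $\cosh^xh$. The law of $h$ under this average is the survey. The substitution $a^t=\Gamma^tr^t$ turns the algorithm of [2] into (1). We read the last factor $\sigma^2$ in the formula for $\Delta^{t+1}$ printed there as $\sigma^4$, as dimension counting requires.

State evolution starts from $v_1=\sigma_0^2+\beta$ and $\theta_1=\theta^1$, and is given by
$$v_{t+1}=\sigma_0^2+\beta\,\mathbb E\big(f(1+\sqrt{v_t}Z;\theta_t)-1\big)^2,\qquad \theta_{t+1}=\mathbb E\,\varphi(1+\sqrt{v_t}Z;\theta_t).\tag2$$
Our two assumptions concern only this finite-dimensional recursion.

**(S)** The sequence (2) converges to a point $(v_*,\theta_*)$ at which the Jacobian of (2) has spectral radius less than 1.

**(U)** The AT condition strictly fails there: $\Lambda:=\beta\,\mathbb Ef'(1+\sqrt{v_*}Z;\theta_*)^2>1$.

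The *lift* of a detector is the detector with parameter $(\theta,\tau)\in\Theta\times[0,\sigma_0^2+\beta+1]$ and
$$\bar f=\mathbb Ef(u+\sqrt\tau Z;\theta),\qquad \bar\varphi=\Big(\mathbb E\varphi(u+\sqrt\tau Z;\theta),\ \beta\operatorname{Var}f(u+\sqrt\tau Z;\theta)\Big).$$
By inspection, *the lift of BP is SP with $x=0$*, where $Q=Q_1$ and $\tau=\beta(Q_1-Q_0)$. Up to the common scale factor of the fields, the survey of user $k$ is then $\mathcal N(u_k,\tau)$.

For centered jointly Gaussian $Z_1,Z_2$ with variance $v$ and covariance $v-\tau$, let
$$\chi(\tau;v,\theta)=\tfrac\beta2\,\mathbb E\big(f(1+Z_1;\theta)-f(1+Z_2;\theta)\big)^2 .$$
Lemma 1 shows that $\chi(\tau;v_*,\theta_*)=\tau$ has exactly one root $\tau_*\in(0,v_*)$.

**Theorem.** *There is an absolute constant $c_0>0$ with the following property. Let a detector satisfy (S) and (U), and put $T=\lfloor K^{c_0}\rfloor$. There are constants $C$ and $\rho<1$ and, on an extension of the probability space, a random vector $\bar u$ and i.i.d. standard Gaussian vectors $z^1,\dots,z^T$, such that each statement below holds with probability tending to one.*

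*(a) For all $t\le T$,*
$$\|u^t-\bar u-\sqrt{\tau_*}\,z^t\|+|\theta^t-\theta_*|\le C(\rho^t+K^{-1/4}).$$

*(b) For a fixed bounded Lipschitz function $g$, uniformly in $t\le T$,*
$$\langle g(b^0u^t)\rangle=\mathbb Eg(1+\sqrt{v_t}Z)+O(K^{-1/4}),\qquad \langle g(b^0\bar u)\rangle=\mathbb Eg(1+\sqrt{v_*-\tau_*}\,Z)+O(K^{-1/4}).$$

*(c) Run the lift on the same $(H,y)$, from a fixed parameter with $\tau>0$ sufficiently close to $(\theta^1,0)$, and mark its iterates by hats. For every $\delta>0$ and every sufficiently large fixed $s$,*
$$\|\hat u^s-\bar u\|+|\hat\theta^s-\theta_*|+|\hat\tau^s-\tau_*|\le\delta .$$

**Corollary.** *Assume (S) and (U). Let $W\subset\{1,\dots,T\}$ be deterministic and nonempty, and let $d_1$ be the Wasserstein distance of order one. With probability tending to one,*
$$\frac1K\sum_{k}d_1\Big(\frac1{|W|}\sum_{t\in W}\delta_{u^t_k},\ \mathcal N(\bar u_k,\tau_*)\Big)\le\frac{C}{\sqrt{|W|}} .$$
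*The bit error rate of $\operatorname{sgn}(m^t)$ is $\mathbb P(Z>v_t^{-1/2})+o(1)$ in probability, uniformly in $t\le T$. If $|W|\to\infty$, that of $\operatorname{sgn}\sum_{t\in W}m^t$ tends in probability to*
$$\mathbb P\big(Z>(v_*-\tau_*)^{-1/2}\big)<\mathbb P\big(Z>v_*^{-1/2}\big).$$

Thus time averaging strictly improves an unstable BP detector that satisfies (S), and it produces the decisions of SP with $x=0$ for all but a vanishing fraction of users. The theorem also applies when SP itself is unstable. Its lift then has one more level of replica symmetry breaking, with parameter zero.

For BP the assumptions hold, for example, when $\beta$ is small in terms of $\sigma_0$ and $\sigma$ is then small. To see this, use the coordinates $v$ and $s=\sigma^2+\beta(1-Q)$, and let $p_v$ be the density of $X=1+\sqrt vZ$. Both components of (2) have the form $\text{const}+\beta\,\mathbb E\psi(X/s)$, with $\psi=(1-\tanh)^2$ or $\psi=\operatorname{sech}^2$. For $v\ge\sigma_0^2$,
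$$|\partial_v\mathbb E\psi(X/s)|\le C/\sigma_0^2,\qquad|\partial_s\mathbb E\psi(X/s)|\le\sup p_v\int|w\psi'(w)|\,dw .$$
So (2) is a contraction for small $\beta$, whatever $\sigma$ is. At its fixed point, $s\le\sigma^2+2\beta s\sup p_v$, which gives $s\le2\sigma^2$. Hence $\Lambda=(\beta/s)\int\operatorname{sech}^4(w)\,p_v(sw)\,dw\to\infty$ as $\sigma\to0$.

We turn to the proof. Lemma 1 shows that lifting removes the instability. Lemmas 2–4 show that, for Gaussian codes, the predictable part of the unstable trajectory follows the stable lift. Lemmas 5 and 6 transfer this to binary codes. By multiplying column $k$ of $S$ by $b^0_k$, we may assume that $b^0$ is the all-ones vector $\mathbf 1$.

**Lemma 1.** *Under (S) and (U), the root $\tau_*$ exists and is unique. Start the state evolution of the lift from $(\bar v,\theta,\tau)$, with $\bar v\ge0$, $\tau>0$ and $(\bar v+\tau,\theta)$ sufficiently close to $(v_1,\theta_1)$. It converges to $(v_*-\tau_*,\theta_*,\tau_*)$, and $\inf_t\tau_t>0$. At this point the Jacobian has spectral radius less than 1, and the lift has $\Lambda<1$.*

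*Proof.* In the coordinates $v=\bar v+\tau$, $\theta$, $\tau$, the pair $(v,\theta)$ follows (2), while $\tau_{t+1}=\chi(\tau_t;v_t,\theta_t)$. By (S), the basin of $(v_*,\theta_*)$ is open, so the pair converges. If $a_j$ are the normalized Hermite coefficients of $f(1+\sqrt vZ;\theta)$, then
$$\chi(\tau)=\beta\sum_{j\ge1}a_j^2\big(1-(1-\tau/v)^j\big).\tag3$$
This function is concave and strictly increasing on $[0,v]$. At $(v_*,\theta_*)$ we have $\chi(0)=0$, $\chi'(0)=\Lambda>1$ and $\chi(v_*)\le v_*-\sigma_0^2$. Hence the positive root is unique, and $\chi'(\tau_*)<1$. This is Bolthausen's convexity argument [5].

Every $\tau_t$ is positive, and for large $t$ we have $\tau_{t+1}\ge\min\{(1+c)\tau_t,c\}$ with some $c>0$. So $\liminf\tau_t>0$. Taking $\liminf$ and $\limsup$ in the recursion now gives $\tau_t\to\tau_*$. The Jacobian is block triangular, and its one new eigenvalue is $\chi'(\tau_*)$. Finally,
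$$\chi'(\tau_*)=\beta\,\mathbb Ef'(1+Z_1)f'(1+Z_2)=\beta\,\mathbb E\bar f'(1+\sqrt{v_*-\tau_*}\,Z)^2,$$
which is the value of $\Lambda$ for the lift. ∎

Until the end of Lemma 5, let $S$ have independent standard Gaussian entries. Put
$$\eta=K^{-1/4},\qquad\varepsilon=K^{-T}.$$
An event is *overwhelming* if it has probability $1-O(e^{-c\sqrt K})$ for some $c>0$. For vectors, $O(\cdot)$ refers to $\|\cdot\|$. Constants may depend on the model and the detector, but exponents in $T^{O(1)}$ are absolute. We take $c_0$ small and $K$ large.

As a device of proof, we add independent $\mathcal N(0,\varepsilon^2)$ *dither* to every coordinate of the products $Sm^t$ and $S^{\mathsf T}r^t$ computed by the unstable detector. It is removed at the end.

We use Gaussian conditioning [5, 6] in the orthogonalized form of [11, 12]. An *exploration* knows $n$ and the dither, and makes $O(T)$ adaptive queries. A right query $x$ reveals $Hx$, and a left query $r$ reveals $H^{\mathsf T}r$. Orthonormalize the right queries into $e_1,e_2,\dots$ and the left queries into $d_1,d_2,\dots$, choosing an arbitrary new direction when a query is redundant. Let $\mathcal U,\mathcal V$ be their spans, and let $P_{\mathcal U},P_{\mathcal V}$ be the projections on the spans at the current moment.

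Given the past, $P_{\mathcal V}^\perp HP_{\mathcal U}^\perp$ has the law of a fresh Gaussian matrix projected in the same way. Hence
$$P_{\mathcal V}^\perp He_i=\sqrt\beta\,P_{\mathcal V}^\perp\tilde g_i,\qquad P_{\mathcal U}^\perp H^{\mathsf T}d_j=P_{\mathcal U}^\perp g_j,$$
where each $\tilde g_i$ or $g_j$, completed by auxiliary randomness, is standard Gaussian and independent of the past. On the final spans define $\tilde Ge_i=\tilde g_i$ and $Gd_j=g_j$. A star denotes the adjoint for $\langle\cdot,\cdot\rangle$. Note that $\langle r,Hx\rangle=\beta\langle H^{\mathsf T}r,x\rangle$.

**Lemma 2.** *With overwhelming probability, the following hold uniformly over $x\in\mathcal U$ and $r,r_i\in\mathcal V$ in a fixed ball.*

*(i) $Hx=\sqrt\beta\,\tilde Gx+\beta G^*x+O(\eta)$ and $H^{\mathsf T}r=Gr+\beta^{-1/2}\tilde G^*r+O(\eta)$.*

*(ii) The quantities $G^*Gr-r$, $\tilde G^*\tilde Gx-x$, $\tilde G^*n$ and $\|n\|-1$ are $O(\eta)$. The operator norm of $H$ and $\langle(Gr)^4\rangle$ are $O(1)$. Each of $Gr$, $\tilde Gx$ and $n$ is within $O(\eta)$ of a vector with entries bounded by $\sqrt T$.*

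*(iii) Let $\psi$ be a fixed product of a bounded Lipschitz function and a polynomial of degree at most two. Then $\langle\psi(Gr_1,Gr_2,Gr_3)\rangle$ is within $O(\eta)$ of its Gaussian expectation with covariance $(\langle r_i,r_j\rangle)$. This is uniform over compact finite-dimensional Lipschitz families of such $\psi$.*

*Proof.* If $d_j$ precedes $e_i$, then $\langle d_j,He_i\rangle=\beta\langle g_j,e_i\rangle$. Therefore
$$He_i-\sqrt\beta\,\tilde g_i-\beta G^*e_i=-\sqrt\beta\sum_{d_j\text{ before }e_i}\langle\tilde g_i,d_j\rangle d_j-\beta\sum_{d_j\text{ after }e_i}\langle g_j,e_i\rangle d_j .$$
Each coefficient pairs a fresh Gaussian vector with an earlier orthonormal vector. So these $O(T^2)$ coefficients are independent centered Gaussians of variance $O(1/K)$, and their sum of squares is overwhelmingly at most $\eta^2$. The second formula in (i) is symmetric.

For the other claims, first fix the coefficients of the vectors in the bases $(e_i)$ and $(d_j)$. The estimates of averages follow from Bernstein's inequality. The $\ell^4$ norm and the distance to a cube are Lipschitz functions, and are controlled by Gaussian concentration. Each failure probability is $O(e^{-c\sqrt K})$. A net of mesh $K^{-10}$ has $K^{O(T)}$ points, and the standard bound on Gaussian operator norms extends the estimates from the net to all points. ∎

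For smooth $\psi$ evaluated at $1+Gr$, part (iii) and Gaussian integration by parts give
$$G^*\psi=(\mathbb E\psi')\,r+O(\eta),\qquad G^*(\psi\,Gr_1)=(\mathbb E\psi)\,r_1+(\mathbb E\psi'')\langle r,r_1\rangle r+O(\eta)\|r_1\|.\tag4$$

A *pseudo-orbit* of a detector is a sequence $(u^t,r^t,\theta^t)_{t\le T}$ with the following properties.

- With $m^t=f(u^t;\theta^t)$, the other equations of (1) hold up to $O(\eta)(1+\|r^t\|)$.
- The vectors $\mathbf 1$ and $m^t$ $(t<T)$ lie in $\mathcal U$, and every $r^t$ lies in $\mathcal V$.
- $u^1=\mathbf 1+Gr^1+O(\eta)$, and $(\|r^1\|^2,\theta^1)$ is within $O(\eta)$ of a deterministic starting point for (2).

**Lemma 3.** *Suppose that the state evolution of a pseudo-orbit satisfies (S), with $\Lambda<1$. On the event of Lemma 2 there is $\rho<1$ such that, uniformly in $t\le s\le T$,*
$$u^t=\mathbf 1+Gr^t+O(\eta),\qquad\|u^s-u^t\|+\|r^s-r^t\|=O(\rho^t+\eta).$$
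*Moreover, $r^{t+1}=\sigma_0n-\sqrt\beta\,\tilde G(m^t-\mathbf 1)+O(\eta)$, and $(\|r^t\|^2,\theta^t)$ is within $O(\eta)$ of its state evolution. Two such pseudo-orbits with the same fixed point satisfy $\|u^t-\tilde u^s\|\to0$ as $K\to\infty$ and then $s,t\to\infty$.*

*Proof.* Put $\xi=u-\mathbf 1-Gr$, and describe a state by $X=(\xi,r,\theta)$. Define
$$\omega(X)=\beta\langle f'(u;\theta)\rangle r-\beta G^*(f(u;\theta)-\mathbf 1).$$
While $r^t$ is bounded, Lemma 2 gives
$$r^{t+1}=\sigma_0n-\sqrt\beta\,\tilde G(m^t-\mathbf 1)+\omega(X^t)+O(\eta),\qquad\xi^{t+1}=\beta^{-1/2}\tilde G^*\omega(X^t)+O(\eta).\tag5$$
By (4), $\omega(X)=O(\|\xi\|+\eta)$. So $(\|r^t\|^2,\theta^t)$ obeys (2) with error $O(\|\xi^t\|+\eta)$. By induction, for each fixed $t$, both $\xi^t$ and the deviation from state evolution are $O_t(\eta)$.

Next we compare two pseudo-orbits, which may coincide. Formula (3) gives $\chi(\tau)\le\Lambda\tau$ on $[0,2v_*]$. Thus $D_{t,s}=\limsup_K\|r^t-\tilde r^s\|^2$ satisfies $D_{t+1,s+1}\le\Lambda D_{t,s}+o(1)$ as $s,t\to\infty$. Hence $D_{t,s}\to0$, which proves the last assertion.

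For the uniform estimates, fix a small $\delta$. Take $t_0$ so large that $X^{t_0+1}-X^{t_0}$ and the distance of state evolution from its limit are much smaller than $\delta$. Write $r^\circ=r^{t_0}$. A circle on a function means evaluation at $(\mathbf 1+Gr^\circ;\theta_*)$, and expectations are taken at the fixed point. Let $e^\circ=f^\circ-\mathbf 1$, whose norm is bounded below. By (5),
$$\tilde G^*r^\circ=-\sqrt\beta\,e^\circ+O(\delta).\tag6$$

Consider two states within $O(\delta)$ of $X^{t_0}$. Denote differences by $\Delta$ and differences after one step by $\Delta_+$. The signs $\approx$ and $\lesssim$ will ignore errors of size
$$O(\sqrt\delta)(\|\Delta\xi\|+\|\Delta r\|+|\Delta\theta|)+O(\eta).$$
We have $\Delta m=D(G\Delta r+\Delta\xi)+F\Delta\theta$, where $D$ and $F$ have bounded entries and are within $O(\delta)$ of $f'^\circ$ and $\partial_\theta f^\circ$. Hölder's inequality and the fourth-moment bound in Lemma 2 give $\|(D-f'^\circ)Gr\|=O(\sqrt\delta)\|r\|$ on $\mathcal V$. We may therefore replace $D$ by $f'^\circ$ whenever it stands next to $G$ or $G^*$. Now (4) yields
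$$
\begin{aligned}
G^*\Delta m&\approx G^*(f'^\circ\Delta\xi)+(\mathbb Ef')\Delta r+\big(\mathbb Ef'''\langle r^\circ,\Delta r\rangle+\mathbb E\partial_\theta f'\,\Delta\theta\big)r^\circ,\\
\Delta(\langle f'\rangle r)&\approx\langle f''^\circ,\Delta\xi\rangle r^\circ+(\mathbb Ef')\Delta r+\big(\mathbb Ef'''\langle r^\circ,\Delta r\rangle+\mathbb E\partial_\theta f'\,\Delta\theta\big)r^\circ .
\end{aligned}
$$
The terms in $\Delta r$ and $\Delta\theta$ cancel in $\Delta\omega$. Hence $\|\Delta\omega\|\lesssim C\|\Delta\xi\|$, and
$$\Delta_+\xi\approx\mathcal L\Delta\xi,\qquad\mathcal L\xi:=\sqrt\beta\,\tilde G^*\big(\langle f''^\circ,\xi\rangle r^\circ-G^*(f'^\circ\xi)\big).\tag7$$

By (4) and (6), $\mathcal Le^\circ=\Lambda e^\circ+O(\delta)$. For a unit vector $r\in\mathcal V$ orthogonal to $r^\circ$, we have $\beta\|f'^\circ Gr\|^2=\Lambda+O(\delta)$. Let $\Pi$ be the projection orthogonal to $e^\circ$. Duality and (6) then give $\|\Pi\mathcal L\xi\|\le(\sqrt\Lambda+O(\delta))\|\xi\|$. Splitting $\Delta\xi$ along $e^\circ$, we obtain
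$$\|\Pi\Delta_+\xi\|\lesssim\sqrt\Lambda\,\|\Pi\Delta\xi\|,\qquad\|(I-\Pi)\Delta_+\xi\|\lesssim\Lambda\|(I-\Pi)\Delta\xi\|+C\|\Pi\Delta\xi\|.\tag8$$

Put $\Delta v=2\langle r^\circ,\Delta r\rangle$. Up to terms $O(\|\Delta\xi\|)$, equations (4)–(6) give
$$
\begin{aligned}
\Delta_+v&\approx2\beta\langle e^\circ,\Delta m\rangle\approx\beta\,\mathbb E[((f-1)f')']\,\Delta v+2\beta\,\mathbb E[(f-1)\partial_\theta f]\,\Delta\theta,\\
\Delta_+\theta&\approx\tfrac12\mathbb E\varphi''\,\Delta v+\mathbb E\partial_\theta\varphi\,\Delta\theta .
\end{aligned}\tag9
$$
The matrix in (9) is the Jacobian of (2), so it contracts a suitable norm. Finally, splitting $\Delta r$ along $r^\circ$ in (5) gives
$$\|\Delta_+r\|\lesssim\sqrt\Lambda\,\|\Delta r\|+C(|\Delta v|+|\Delta\theta|+\|\Delta\xi\|).\tag{10}$$

The system (8)–(10) is triangular with contracting diagonal. Add its four quantities with rapidly decreasing weights, chosen independently of $\delta$. For small $\delta$ this gives an equivalent norm $\|\cdot\|_*$ and $\rho<1$ with
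$$\|\Delta_+X\|_*\le\rho\|\Delta X\|_*+O(\eta).$$
Comparing $X^t$ with $X^{t_0}$ shows inductively that the pseudo-orbit stays within $\delta$ of $X^{t_0}$. Comparing it with its own time shifts gives $X^s-X^t=O(\rho^t+\eta)$.

The calculation of $\Delta\omega$ also applies to the pair $X^t$ and $(0,r^t,\theta^t)$, and $\omega(0,r^t,\theta^t)=O(\eta)$. Hence (7) and (8) hold for $\xi^t$ itself, and $\xi^t=O(\eta)$ uniformly in $t$. The remaining assertions follow from (5) and the local contraction of (2). ∎

We now explore the unstable detector in the order
$$\mathbf 1,\ r^1;\quad\bar m^1,\ m^1,\ \bar r^2,\ r^2;\quad\bar m^2,\ m^2,\ \bar r^3,\ r^3;\ \dots$$
The barred queries serve only the analysis, and are defined as follows. Just before the query $r^t$, put $s^t=P_{\mathcal V}^\perp r^t$ and $\tau^t=\|s^t\|^2$. Just before the query $m^t$, put $m^t_\perp=P_{\mathcal U}^\perp m^t$ and $\tilde\tau^{t+1}=\beta\|m_\perp^t\|^2$. The answers to these two queries give exactly
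$$u^t=\bar u^t+\sqrt{\tau^t}\,P_{\mathcal U}^\perp z^t,\qquad r^{t+1}=\bar r^{t+1}+\sqrt{\tilde\tau^{t+1}}\,P_{\mathcal V}^\perp\tilde z^{t+1}.\tag{11}$$
Here $z^t$ is the fresh vector $g_j$, $\tilde z^{t+1}$ is the fresh vector $-\tilde g_i$, and the barred terms are known before the respective answers. Set $\bar r^1=0$ and $\bar m^t=\bar f(\bar u^t;\theta^t,\tau^t)$.

**Lemma 4.** *With overwhelming probability, $(\bar u^t,\bar r^t,(\theta^t,\tau^t))$ is a pseudo-orbit of the lift, with starting point $(\bar v,\theta,\tau)=(0,\theta_1,v_1)$.*

*Proof.* At the start, $\tau^1=\|y\|^2=v_1+O(\eta)$ and $\bar u^1=\beta^{-1}\langle y,H\mathbf 1\rangle\mathbf 1+O(\eta)=\mathbf 1+O(\eta)$.

We repeatedly use one consequence of Hoeffding's inequality and a net. A vector with conditionally independent, centered, subgaussian coordinates has projection $O(\eta)$ on any previously known space of dimension $O(T)$, with overwhelming probability. Applied to (11), this gives
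$$s^t=r^t-\bar r^t+O(\eta),\qquad s^{t+1}=\sqrt{\tilde\tau^{t+1}}\,\tilde z^{t+1}+O(\eta),\qquad\tau^{t+1}=\tilde\tau^{t+1}+O(\eta).$$

Let $w=f(\bar u^t+\sqrt{\tau^t}z^t;\theta^t)-\bar m^t$, so that $m^t=\bar m^t+w+O(\eta)$. Given the past of $z^t$, the coordinates of $w$ are independent, centered and bounded. All right queries preceding $m^t$, including $\bar m^t$, are determined by that past. Hence $m^t_\perp=w+O(\eta)$. With $\kappa=\beta\langle\bar f'(\bar u^t;\theta^t,\tau^t)\rangle$, concentration and integration by parts give, up to $O(\eta)$,
$$(\theta^{t+1},\tau^{t+1})=\langle\bar\varphi(\bar u^t;\theta^t,\tau^t)\rangle,\qquad\beta\langle f'(u^t;\theta^t)\rangle=\kappa,\qquad\beta\langle w,z^t\rangle=\kappa\sqrt{\tau^t}.$$

The part of $Hm^t$ known before its query is $H\bar m^t+P_{\mathcal V}Hw+O(\eta)$. The answers $H^{\mathsf T}d_j$ preceding $z^t$ contribute $O(\eta)$ in total to $P_{\mathcal V}Hw$. The last answer is a known vector plus $z^t+O(\eta)$. Hence $P_{\mathcal V}Hw=\kappa s^t+O(\eta)$, and (1) gives
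$$\bar r^{t+1}=y-H\bar m^t+\kappa\bar r^t+O(\eta)(1+\|\bar r^t\|).$$

Likewise, the known part of $H^{\mathsf T}r^{t+1}$ is $H^{\mathsf T}\bar r^{t+1}+P_{\mathcal U}H^{\mathsf T}s^{t+1}+O(\eta)$. Only the last answer $He_i$ contributes to the middle term beyond $O(\eta)$. That answer is a known vector minus $\sqrt\beta\,\tilde z^{t+1}$, up to $O(\eta)$, so the middle term is $-m_\perp^t+O(\eta)$. Therefore $\bar u^{t+1}=H^{\mathsf T}\bar r^{t+1}+\bar m^t+O(\eta)$. ∎

By Lemma 1, Lemma 3 applies to this pseudo-orbit. Put $\bar u=\bar u^T$. Then (11) gives (a). Also $u^t=\mathbf 1+G(\bar r^t+s^t)+O(\eta)$ with $s^t\perp\bar r^t$, and $\|\bar r^t\|^2+\tau^t=v_t+O(\eta)$. So Lemma 2(iii) gives (b). Both hold with overwhelming probability. To obtain (c), append the queries of the lift to the exploration and use the last assertion of Lemma 3. This proves the theorem for Gaussian codes with dither.

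A comparison with binary codes must exclude arithmetic structure in the queries, since $S\mathbf 1$, for example, lies on a lattice. We use a condition in the spirit of the least common denominator of [15]. Let $M=T^{a_0}$, where $a_0$ is a large absolute constant, chosen before $c_0$.

A vector is *flat* if its $\|\cdot\|$-distance from the cube with entries in $[-T,T]$ is at most $T\eta$. The *box* is the set of coefficient vectors $\alpha$ with $|\alpha_t|\le K/\varepsilon$, where the coefficient $\alpha_0$ of the query $\mathbf 1$ must also satisfy $|\alpha_0|\le1$. A list $(x^t)$ is *spread* if, for $\zeta\in\{1,1/(4M)\}$ and every $\alpha$ in the box with $|\alpha|\ge\zeta$,
$$\Big|\sin\sum_t\alpha_tx^t_k\Big|\ge\zeta T^{-2}\quad\text{for at least half of the indices }k.$$
Initial segments of a spread list are spread.

**Lemma 5.** *For Gaussian codes, with overwhelming probability, the lists $(\mathbf 1,m^1,\dots,m^{T-1})$ and $(r^1,\dots,r^T)$ are spread. These queries and their products with $H$ or $H^{\mathsf T}$ are within $O(\eta)$ of the cube.*

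*Proof.* By Lemma 3, (11) and (1), each vector in the second assertion is, up to $O(\eta)$, a bounded combination of vectors with bounded entries and the vectors in Lemma 2(ii). This proves that assertion.

For the first assertion, define thresholds backwards in $t$ by
$$\zeta_t=\zeta_*+A(\rho^t+\eta)\sum_{s>t}\zeta_s,$$
where $A$ is a large constant. Since $\sum_{t\le T}(\rho^t+\eta)=O(1)$, we have $\zeta_t=O_A(T\zeta_*)$. Take $\zeta_*=c_A\zeta T^{-3/2}$, with $c_A$ so small that every $\zeta_t\le\zeta/\sqrt T$. Fix $\alpha$ with $|\alpha|\ge\zeta$, and let $t$ be the last index with $|\alpha_t|\ge\zeta_t$.

For $s>t$, replace $m^s$ by $f(\bar u^t+\sqrt{\tau_*}z^s;\theta_*)$, or $r^s$ by $\bar r^t+\sqrt{\tau_*}\tilde z^s$. If $t=0$, replace $m^s$ by zero. Each replacement has error $O(\rho^t+\eta)$. So the sum changes by $O(\zeta_t/A)$ in norm, and hence by $O(\zeta_t/A)$ in 99% of the coordinates. This settles the case $t=0$, because $|\sin\alpha_0|\ge\zeta_0/2$.

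If $t\ge1$, then $x^t=\psi(p+\sqrt\tau P^\perp z)$, where $z$ is fresh and $\psi$ is $f(\cdot\,;\theta^t)$ or the identity. For $r^1$, this reads $\sigma_0n+\sqrt\beta\,\tilde g_1$. The quantities $p$ and $\tau$ are known before $z$. Overwhelmingly, $\|p\|=O(1)$ and $\tau$ is bounded above and below. Condition on the past of $z$ and on the later fresh Gaussian vectors. This fixes all the other terms of the modified sum.

Suppose first that $Pz$ is replaced by a fixed vector of norm at most 1. The coordinates of $x^t$ are then independent. For 99% of the indices $k$, on the event $|z_k|\le3$, the variable $x_k^t$ lies in a bounded interval and has bounded density. So the probability that the corresponding sine is at most $c\zeta_t$ in modulus is at most
$$0.003+Cc\,\zeta_t(1+1/|\alpha_t|)\le0.01$$
for a small $c$ independent of $A$. Except with probability $e^{-c'K}$, the modulus exceeds $c\zeta_t$ for 90% of the indices.

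Take a union bound over nets of mesh $\varepsilon K^{-10}$ for $\alpha$ and for $Pz$, which lies in a known space of dimension $O(T)$. These nets have $\exp(T^{O(1)})$ points. For large $A$, undoing the replacements leaves half of the sines above $c\zeta_t/2\ge\zeta T^{-2}$ in modulus. ∎

The next lemma concerns fixed queries. Its proof combines exponential tilting with Fourier inversion, as in the enumeration of arrays with prescribed margins [16]. Here a few rows and columns of $S$ serve to smooth the answers in all the others.

**Lemma 6.** *Let $U$ and $V$ be fixed matrices with at most $T$ columns, and with rows $U_k$ $(k\le K)$ and $V_\mu$ $(\mu\le N)$. Observe $\mathcal AS=(SU,S^{\mathsf T}V)$ with independent Gaussian errors. Their standard deviation is constant in each column, at least $\varepsilon$, and at least $\sigma_0\sqrt N$ in the first column of $SU$. Let $p_{\rm B}$ and $p_{\rm G}$ be the densities of the observation for binary and Gaussian $S$. Fix a value $Y$, and let $\bar S$ be the Gaussian posterior mean of $S$ given $Y$. Suppose that*

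- *$U$ has entries in $[-1,1]$ and first column $\mathbf 1$;*
- *the columns of $U$ are spread, and so are those of $V$;*
- *the columns of $V$, $\bar SU/\sqrt N$ and $\bar S^{\mathsf T}V/\sqrt N$ are flat.*

*Then $p_{\rm B}(Y)\le e^{\sqrt K/T}p_{\rm G}(Y)$.*

*Proof.* **Tilting.** Let $\Sigma$ be the covariance of the observation, and let $\lambda=\Sigma^{-1}Y$. Then $\bar S=\mathcal A^{\mathsf T}\lambda$. Tilt the binary law by the exponential of $\lambda\cdot(\text{observation})$, and call the new density $p_\lambda$. Since $\cosh x\le e^{x^2/2}$,
$$p_{\rm B}(Y)/p_{\rm G}(Y)\le\sup p_\lambda/p_{\rm G}(0).\tag{12}$$
The tilt only shifts the errors. The signs remain independent, and their characteristic functions satisfy
$$|\phi_{\mu k}(x)|^2=1-\operatorname{sech}^2(\bar S_{\mu k})\sin^2x .$$

Call a row or column of $S$ a *line*. Let $E_1$ and $E_2$ be the error covariances of the answers belonging to one row and to one column. Put
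$$q_1=\det\big(2\pi(U^{\mathsf T}U+E_1)\big)^{-1/2},\qquad q_2=\det\big(2\pi(V^{\mathsf T}V+E_2)\big)^{-1/2}.$$
Fischer's determinant inequality gives $p_{\rm G}(0)\ge q_1^Nq_2^K$. Since $E_i\ge\varepsilon^2I$, the maximal error density of a line satisfies
$$\det(2\pi E_i)^{-1/2}\le q_i\exp(T^{O(1)}).\tag{13}$$

**Exceptional lines.** Spreadness with $\zeta=1$ shows that the eigenvalues of $U^{\mathsf T}U$ and $V^{\mathsf T}V$ are at least $K/T^{O(1)}$. Put
$$A_\mu=1+|V_\mu|+|(\bar SU)_\mu|/\sqrt N,\qquad B_k=1+|(\bar S^{\mathsf T}V)_k|/\sqrt N .$$
Since $\bar S$ lies in the range of $\mathcal A^{\mathsf T}$, we have $\bar S=\bar SP_U+P_V\bar S-P_V\bar SP_U$. Inserting $P_U=U(U^{\mathsf T}U)^{-1}U^{\mathsf T}$, and likewise for $V$, gives
$$|\bar S_{\mu k}|\le T^{O(1)}A_\mu B_k/\sqrt K .$$

Call a line *large* if its $A_\mu$ or $B_k$ exceeds $M$. By flatness there are at most $T^{O(1)}\sqrt K/M^2$ large lines, and $\sum_{\mu\text{ large}}A_\mu^2\le T^{O(1)}\sqrt K$. Hence, for a column $k$ that is not large,
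$$\operatorname{sech}^2\bar S_{\mu k}\ge\begin{cases}a:=1-T^{O(1)}M^4/K,&\mu\text{ not large},\\ a':=1-T^{O(1)}M^2/\sqrt K,&\mu\text{ large}.\end{cases}$$

There is a set $J$ of $M^6$ columns, none of them large, such that
$$\sum_{k\in J}\sin^2(\alpha\cdot U_k)\ge M^4/T^{O(1)}\quad\text{for all }\alpha\text{ in the box with }|\alpha|\ge1/(4M).\tag{14}$$
Indeed, a random set works at a given $\alpha$ with probability $1-e^{-cM^6}$ by spreadness, and a net of $\exp(T^{O(1)})$ points suffices. Choose a set $I$ of rows in the same way. The large lines and the lines in $I$ and $J$ are *exceptional*.

We bound the conditional density of the answers of each exceptional line by (13). Fourier inversion bounds the marginal density of the remaining answers by
$$\int\prod_{\mu,k}|\phi_{\mu k}(\alpha_\mu\cdot U_k+V_\mu\cdot\gamma_k)|\prod_\mu\nu_1(\alpha_\mu)\prod_k\nu_2(\gamma_k).\tag{15}$$
Here $\nu_i(\alpha)=e^{-\alpha^{\mathsf T}E_i\alpha/2}$, the variables of exceptional lines are set to zero, and each integrated scalar carries a factor $1/2\pi$.

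**Wild lines.** Call a non-exceptional line *wild* if its variable has length greater than $1/(4M)$, and *tame* otherwise. Split (15) according to the set of wild lines, and let $b$ be their number. For a wild row, keep only $\nu_1$ and the factors in the columns $J$. For a wild column, keep only $\nu_2$ and the factors in the rows $I$. The part of $\int\nu_i$ outside the box is a fraction $O(e^{-cK})$ of the whole. So (13) and (14) show that each wild line contributes at most
$$q_i\exp(-M^4/T^{O(1)}).\tag{16}$$
If $b>K/M^3$, bound every tame line by (13). Relative to the factors $q_i$, this costs at most $\exp(T^{O(1)}M^3b)$.

**Tame lines.** Now let $b\le K/M^3$. Let $U',V'$ be the restrictions to tame lines, with Gram matrices $\Sigma_U,\Sigma_V$. The deleted squared entries sum to $O(K/M)$, so the eigenvalues of these Gram matrices are still at least $K/T^{O(1)}$.

At the crossing of two tame lines, the argument $x$ in (15) satisfies $|x|\le1/2$. For $3/4\le a\le1$ we then have
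$$1-a\sin^2x\le1-ax^2+ax^4/3\le e^{-ax^2}.$$
Let $\alpha,\gamma$ be the matrices of tame variables. The product of these factors is at most $\exp(-\frac a2|\alpha U'^{\mathsf T}+V'\gamma^{\mathsf T}|^2)$. Orthogonal decomposition gives
$$
\begin{aligned}
|\alpha U'^{\mathsf T}+V'\gamma^{\mathsf T}|^2&\ge|P_{V'}^\perp\alpha U'^{\mathsf T}|^2+|V'\gamma^{\mathsf T}P_{U'}^\perp|^2\\
&=\min_{L_1}\sum_\mu|\Sigma_U^{1/2}(\alpha_\mu-L_1V_\mu)|^2+\min_{L_2}\sum_k|\Sigma_V^{1/2}(\gamma_k-L_2U_k)|^2 .
\end{aligned}
$$
The minimizing matrices have entries bounded by $K^{O(1)}$. At the cost of a constant factor, we may replace the maximization of the exponential over $(L_1,L_2)$ by a sum over a grid of $K^{O(T^2)}$ points. For each grid point, the integral factorizes over the tame lines.

For a tame row we also keep $\nu_1$. For a tame column we also keep the factors of the large rows, whose product is at most
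$$\Psi(\gamma_k)=\exp\Big(-\frac{a'}2\sum_{\mu\text{ large}}\sin^2(V_\mu\cdot\gamma_k)\Big).$$
Both $\nu_1$ and $\Psi$ are characteristic functions, the latter of a compound Poisson law. The integral of a characteristic function against a shifted Gaussian is largest at zero shift. We may therefore extend the integrals to the whole space and set $L_1=L_2=0$.

A tame row now contributes $\det(2\pi(a\Sigma_U+E_1))^{-1/2}$. A tame column contributes $\det(2\pi a\Sigma_V)^{-1/2}\,\mathbb E\Psi(\gamma)$, where now $\gamma\sim\mathcal N(0,(a\Sigma_V)^{-1})$. Let $\Sigma_0=\sum_{\mu\text{ large}}V_\mu V_\mu^{\mathsf T}$ and $R=\gamma^{\mathsf T}\Sigma_0\gamma$. Then
$$\Psi\le1-a'R/2+R^2,\qquad\mathbb ER\le T^{O(1)}/\sqrt K,\qquad\mathbb ER^2\le3(\mathbb ER)^2 .$$
Using $\log\det(I+X)\le\operatorname{tr}X$, we get
$$\mathbb E\Psi\le\Big(\frac{\det\Sigma_V}{\det(\Sigma_V+\Sigma_0)}\Big)^{1/2}\exp(T^{O(1)}M^2/K).$$
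This restores the large rows to the determinant.

The same trace inequality restores the other deleted lines. Over all tame factors together, a deleted column costs $\exp(T^{O(1)})$, and a deleted row that is not large costs $\exp(T^{O(1)}M^2)$. Replacing $a$ by 1 and restoring $E_2$ cost $\exp(T^{O(1)}M^4)$ when $E_2=\varepsilon^2I$. For general $E_2$, keep $\nu_2$ together with $\Psi$. Their product is again a characteristic function, and the preceding calculation holds with $\Sigma_V+E_2$ in place of $\Sigma_V$.

**Summation.** Combining these bounds with (16), and summing over the sets of wild lines, gives
$$\frac{\sup p_\lambda}{q_1^Nq_2^K}\le\exp\Big(T^{O(1)}\big(\sqrt K/M^2+M^8\big)\Big)\Big(1+\exp\big(T^{O(1)}M^3-M^4/T^{O(1)}\big)\Big)^{N+K}.$$
The hidden exponents do not depend on $a_0$ or $c_0$. Choose the integer $a_0$ large and then $c_0$ small. The right side is then at most $e^{\sqrt K/T}$, and (12) completes the proof. ∎

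*Proof of the theorem.* Consider only the actual queries $\mathbf 1,r^1,m^1,\dots,r^T$ of the dithered detector. Reveal each answer continuously. For a right query $x$, observe $Y_s=sSx+\varepsilon B_s$ for $0\le s\le1$, where $B$ is a fresh Brownian motion, and treat left queries in the same way. For the first query use $\sigma_0\sqrt N$ in place of $\varepsilon$, so that $Y_1=\sqrt N\,y$. These observations form the *transcript*, which determines the dithered trajectory.

Let $\mathcal R$ be the likelihood ratio of the transcript so far, binary against Gaussian. It is continuous in time and starts at 1. The queries are functions of earlier answers, and $Y_s/s$ is sufficient for the current observation. Therefore $\mathcal R=p_{\rm B}(Y)/p_{\rm G}(Y)$, with the queries frozen at their realized values and the last error level divided by $\sqrt s$.

Under the Gaussian law, the hypotheses of Lemma 6 hold at all times with overwhelming probability. Lemma 5 gives the hypotheses on the queries. For those on $\bar S$, let $\Phi$ be the distance to the cube, which is convex. For a flat right query $x$ that has already been made, Jensen's inequality gives
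$$\Phi(\bar Sx/\sqrt N)\le C\eta+\mathbb E\big[\Phi(Hx)\,1\{\Phi(Hx)>C\eta,\ x\text{ flat}\}\,\big|\,\text{transcript so far}\big].$$
The last term is a nonnegative martingale. Its mean is $O(e^{-c\sqrt K})$ by Lemma 5 and Cauchy–Schwarz. By Doob's inequality, it overwhelmingly stays below $\eta$. Left queries are treated identically.

Stop when $\mathcal R$ first reaches $\ell=2e^{\sqrt K/T}$. At that time some hypothesis of Lemma 6 must fail. Hence
$$\mathbb P_{\rm B}(\mathcal R\text{ reaches }\ell)=\ell\,\mathbb P_{\rm G}(\mathcal R\text{ reaches }\ell)=O(e^{-c\sqrt K}).$$
Now reweight the whole Gaussian probability space, including $\bar u$ and $(z^t)$, by the final value of $\mathcal R$. The transcript acquires its binary law, and every overwhelming event remains overwhelming. So (a) and (b) continue to hold.

After this reweighting, the vectors $z^t$ are no longer exactly Gaussian. Conditionally on $\mathcal R\le\ell$, however, their joint density with respect to the standard Gaussian law is at most $2\ell$. Talagrand's inequality [17] states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. It provides i.i.d. standard Gaussian vectors $\check z^t$ with
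$$\mathbb E\sum_t|z^t-\check z^t|^2\le2\log(2\ell)=o(\sqrt K).$$
On the event $\mathcal R>\ell$, draw $(\check z^t)$ independently. With probability tending to one, $\max_t\|z^t-\check z^t\|\le\eta$, so we may use $\check z^t$ in (a).

Adjoin the binary matrix $S$ according to its conditional law given the transcript. With probability tending to one, $H$ has bounded operator norm and the dithered residuals $r^t$ are bounded. Near such states, one update is $C$-Lipschitz. Removing the dither therefore changes the trajectory by $O(C^TK^{-T})=o(\eta)$. This proves (a) and (b).

For (c) we use universality at fixed times [8, 9]. For a fixed number of steps, an iteration built from products with $H$ and $H^{\mathsf T}$ and smooth coordinatewise maps with bounded derivatives has the same limiting empirical averages for binary and Gaussian codes. The test functions may be smooth with polynomially bounded derivatives. This applies to the detector and its lift run together, since the empirical coefficients in (1) can be replaced inductively by their limits.

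In particular, $\hat\theta^s$, $\hat\tau^s$ and $\|\hat u^s-t^{-1}\sum_{i\le t}u^i\|$ have the same limits in both models. In both, (a) gives $\|t^{-1}\sum_{i\le t}u^i-\bar u\|=O(t^{-1/2})$ with probability tending to one. Taking $t$ large transfers (c) from Gaussian to binary codes. ∎

*Proof of the corollary.* The empirical law of $|W|$ independent standard Gaussians has $d_1$-distance $O(|W|^{-1/2})$ from the Gaussian law in root mean square. Apply this to $(z_k^t)_{t\in W}$ and use Chebyshev's inequality over $k$. The errors in (a) add $O(|W|^{-1}+K^{-1/4})$, which proves the first bound.

Testing against $f(\cdot\,;\theta_*)$ shows that $|W|^{-1}\sum_{t\in W}m^t$ is within $O(|W|^{-1/2})$ of $\bar f(\bar u;\theta_*,\tau_*)$ in mean absolute error. Both $f$ and $\bar f$ are odd and strictly increasing. The error rates then follow from (b), since the limiting laws have no atom at zero. ∎

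The exponent $c_0$ has not been optimized. The theorem does not cover the critical case $\Lambda=1$, the limit $t\to\infty$ at fixed $K$, or the sparse codes of [4]. It identifies the surveys as the time statistics of the detector, and makes no claim that they give the exact marginals of the mismatched posterior.
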